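# Radial function manifolds with centers on the sphere can beat the ridge rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study approximation in $L^2(\mathbb B^d)$ by sums of $n$ radial functions with arbitrary profiles and centers on the unit sphere. Antipodal centers, unlike antipodal ridge directions, generate different functions. We show that this difference can be worth a power of $n$. For every $d\ge2$ and $s>0$, an explicit radial function whose error of approximation by polynomials of degree $n$ has order $n^{-s}$ is approximated with error $O(n^{-s/(d-1)-\varepsilon})$. For $d\ge1500$ and $r>d(1/p-1/2)$, the ridge rate is improved by a power on the radial part of $W_p^r(\mathbb B^d)$, $1\le p\le\infty$, and on the whole class when $1\le p<2$. These estimates contradict the lower bounds stated by Lin, Cao and Xu. The exact orders are not determined.

**Keywords** radial function, ridge function, Sobolev class, rate of approximation, Talbot effect

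**MSC(2020):** 41A25, 41A30, 41A63

## 1 Introduction

Let $\mathbb B^d$ and $\mathbb S^{d-1}$ be the unit ball and sphere of $\mathbb R^d$, $d\ge 2$. Two standard ways of building a function on $\mathbb B^d$ from $n$ univariate functions are
$$\sum_{l=1}^n\phi_l(a_l\cdot x)\qquad\text{and}\qquad\sum_{l=1}^n\phi_l(|x-a_l|^2),\qquad a_l\in\mathbb S^{d-1}.$$
The first sums form the ridge function manifold $\mathcal M_n$. The second, with $\phi_l\in L^2([0,4])$, form the radial function manifold $\mathcal R_{n,2}$.

The ridge case is well understood in $L^2(\mathbb B^d)$. Maiorov [9] found the order $n^{-r/(d-1)}$ for the Sobolev class $W_2^r$; see [5] for recent extensions. Konovalov, Leviatan and Maiorov [7] found the order
$$n^{-s/(d-1)},\qquad s=r-d(1/p-1/2)_+>0,\tag{1}$$
both for $W_p^r$ and for its radial part. Their lower bound rests on a theorem from [6], which goes back to Oskolkov [12] for $d=2$: up to constants in the error and the degree, $n^{d-1}$ ridge functions approximate a radial function no better than polynomials of degree $n$.

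For radial function manifolds, Maiorov [10] proved that the order on $W_2^r$ is again $n^{-r/(d-1)}$. Lin, Cao and Xu [8] then stated that both (1) and the comparison with polynomials carry over to $\mathcal R_{n,2}$.

There is, however, a geometric difference between the two manifolds. Oscillation at a given point in a given direction corresponds to one ridge direction, since $a$ and $-a$ generate the same ridge functions. It corresponds to two centers, the ends of a chord, and their spheres bend in opposite ways. *Is the second center worth more than a constant factor?*

We show that it is worth a power of $n$. This happens for an explicit radial function in every dimension. When $d\ge1500$, it happens uniformly on the radial Sobolev classes, and on the full classes with $p<2$. Consequently [8, Theorem 2] fails for every $d\ge2$, and [8, Theorem 1] fails for $d\ge1500$.

The mechanism is as follows. A sparse set of centers produces the desired function together with displaced copies of it, a form of aliasing studied in [13]. The copies coming from the two ends of a chord differ by a quadratic phase. We choose the centers so that these copies cancel.

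Several ingredients are borrowed. Revivals under quadratic phases constitute the Talbot effect [4], which was used on many scales in [3]. Our basic three-variable identity is a form of the Greenberger–Horne–Zeilinger computation [11]. Splitting a tensor power according to the number of factors of each kind is an idea from matrix rigidity [1, 2].

Section 2 contains the auxiliary lemmas. The theorems are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Put $D=d-1$, $e(t)=\exp(2\pi it)$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. The inverse transform is $\check f$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^d)$. Fix an even $\Theta\in C^\infty(\mathbb R)$ with $0\le\Theta\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Write $\Theta_N(\xi)=\Theta(|\xi|/N)$.

The class $W_p^r$ consists of the functions with $\sum_{|\nu|=r}\|\partial^\nu f\|_{L^p(\mathbb B^d)}\le1$, and $W_p^{*,r}$ consists of its radial elements. The space of polynomials of degree at most $N$ is $\mathcal P_N$. We set
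$$E(f,U)=\inf_{g\in U}\|f-g\|_{L^2(\mathbb B^d)},\qquad E(W,U)=\sup_{f\in W}E(f,U).$$

For finite $A\subset\mathbb S^{d-1}$, let $V(A)$ be the space of sums $\sum_{a\in A}g_a(x-a)$ with $g_a$ continuous and radial. Complex values are allowed, since we can take real parts at the end. These belong to $\mathcal R_{n,2}$ if $|A|\le n$. The space $V(A)$ is invariant under convolution with compactly supported integrable radial functions.

Constants $C,c>0$ may depend on $d$, on fixed exponents and cutoffs, and on the constants in the hypotheses. They never depend on the large parameters or on the point $y$ below.

The first lemma handles low frequencies. Its first assertion is known ([10, Lemma 7.1], [8, Lemma 2]).

**Lemma 1.** *For $N\ge1$ there is a set $A$ with $|A|\le CN^D$ and $\mathcal P_N\subset V(A)$. If $\hat H$ is supported in $|\xi|\le N$, then $E(H,\mathcal P_{CN})\le Ce^{-N}\|H\|_2$.*

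*Proof.* Let $Y$ be a homogeneous harmonic polynomial of degree $j$, and let $j\le k\le N$. The binomial and Funk–Hecke formulas give
$$\int_{\mathbb S^{d-1}}(1+|x|^2-2a\cdot x)^kY(a)\,da=Y(x)P(|x|^2),\qquad\deg P=k-j.$$
The span of these functions contains $\mathcal P_N$. All the integrals are computed exactly by one cubature formula of degree $2N$ with $O(N^D)$ nodes. For the second assertion, replace $e(x\cdot\xi)$ in the inversion formula by its Taylor polynomial of degree $\lceil50N\rceil$. □

The next lemma replaces a continuum of centers by finitely many.

**Lemma 2.** *Fix $\varepsilon>0$ and let $\Omega$ be large. Suppose that $\Gamma\subset\mathbb S^{d-1}$ is covered by $J$ caps of radius $\Omega^{-1-\varepsilon}$. Then there is a set $A$, $|A|\le CJ$, with the following property. Let $a(\omega)\in\Gamma$ and the radial functions $g_\omega$ depend measurably on $\omega$ in a subset of $\mathbb S^{d-1}$, and suppose that*
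$$|\partial^\nu g_\omega(x)|\le C_\nu\Omega^{d+1+|\nu|}\qquad(|x|\le3)$$
*for all $\nu$. Then $\int g_\omega(x-a(\omega))\,d\omega$ is within $C/\Omega$ of an element of $V(A)$, uniformly on $|x|\le2$.*

*Proof.* Enclose each cap in a cube of comparable size in graph coordinates. Interpolate $a\mapsto g_\omega(x-a)$ on a tensor grid of $(k+1)^D$ points of the cube. The error is $O(\Omega^{d+1-\varepsilon(k+1)})$. Fix $k\ge(d+2)/\varepsilon$, let $A$ be the union of the grids, and integrate in $\omega$. □

We use the nonstationary phase estimate in the following standard form. It follows from $T$ integrations by parts along $\nabla\Phi/|\nabla\Phi|^2$.

**Lemma 3.** *Let $b\in C_c^\infty(\mathbb R^d)$ satisfy $|\partial^\nu b|\le C_\nu BS^{-|\nu|}$ for $|\nu|\le T$. Let $\Phi$ be real and smooth near $\operatorname{supp}b$. Suppose that on this support $|\nabla\Phi|\ge G$ and $|\partial^\nu\nabla\Phi|\le C_\nu GS^{-|\nu|}$ for $1\le|\nu|\le T$. Then*
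$$\Big|\int b\,e(\Phi)\Big|\le CB\,|\operatorname{supp}b|\,(GS)^{-T}.$$

The last lemma is the source of the gain. It says that the constant $1$ is almost the sum of a sparsely supported function and the Schrödinger evolution of another.

**Lemma 4.** *Let $M=10^{10}$, let $L$ be a positive multiple of $3$, and put $m=LD/3$. There are vectors $\zeta_k\in\mathbb R^D$, $k\in\mathbb Z^{3m}$, with $\zeta_0=0$, and a set $Z\subset\mathbb R^D$ with the following properties.*

(i) *$Z$ is a union of cubes of the grid $M^{-L-1}\mathbb Z^D$. It has measure at most $e^{-m/10}$ in each cube of the grid $\mathbb Z^D$.*

(ii) *Whenever $|\tau-1|\le M^{-2L-1}$, there are functions $W_\pm(u)=\sum_kc_k^\pm e(\zeta_k\cdot u)$, vanishing outside $Z$, such that*
$$\sum_k\big|c_k^-+e(\tau|\zeta_k|^2)c_k^+-\mathbf 1_{k=0}\big|\le e^{-m}\tag{2}$$
*and, for every $T\in\mathbb N$,*
$$\sum_k|c_k^\pm|(1+|\zeta_k|)^T\le K^L,\qquad K=K(d,T).\tag{3}$$

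*Proof.* *Step 1. An identity on a torus.* Let $\mathbb T=\mathbb R/\mathbb Z$ and $\varepsilon_0=10^{-3}$. Write $\|\cdot\|_{\mathcal A}$ for the sum of the moduli of the Fourier coefficients. Choose $v\in C^\infty(\mathbb T)$ with
$$v(t+\tfrac12)=-v(t),\qquad v=1\text{ on }[\varepsilon_0,\tfrac12-\varepsilon_0],\qquad|v'|\le2/\varepsilon_0.$$
It has only odd frequencies, so the Cauchy–Schwarz inequality gives $\|v\|_{\mathcal A}^2\le\|v'\|_{L^2(\mathbb T)}^2/16\le1000$. On $\mathbb T^3$ put
$$X=\tfrac12\big(1+v(\theta_1)v(\theta_2)+v(\theta_1)v(\theta_3)+v(\theta_2)v(\theta_3)\big).$$
Call a triple *$t$-aligned* if its entries all lie in $[-t,\frac12+t]$ or all lie in $[\frac12-t,1+t]$, modulo $1$. If a triple is not $\varepsilon_0$-aligned, then $v$ takes both values $\pm1$ on it, and $X=0$.

Let $U$ multiply the $k$th Fourier coefficient by $e(|k|^2/4)$. Every nonzero frequency of $X$ has exactly two odd coordinates. Hence $U$ interchanges $X$ and $1-X$.

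Divide the coordinates of $\mathbb T^{3m}$ into $m$ triples, and let $X_j$ be $X$ evaluated at the $j$th triple. For $I\subset\{1,\dots,m\}$ define
$$X_I=\prod_{j\in I}X_j\prod_{j\notin I}(1-X_j),\qquad w=\sum_{|I|>m/2}X_I+\frac12\sum_{|I|=m/2}X_I.$$
Since $UX_I=X_{I^c}$ and $\sum_IX_I=1$, we have
$$w+Uw=1,\qquad\|w\|_{\mathcal A}\le3001^m\le e^{9m}.\tag{4}$$
Wherever $w\ne0$, at least $m/2$ triples are $\varepsilon_0$-aligned.

*Step 2. The frequencies.* Label the $3m$ coordinates by $(i,l)$, where $1\le i\le L$ and $1\le l\le D$. Put
$$n_i=M^i+\tfrac18M^{-i},\qquad(\zeta_k)_l=\sum_in_ik_{il}.$$
Since $8$ divides $M$, expanding $n_in_j$ gives
$$\tau|\zeta_k|^2\equiv|k|^2/4+k\cdot Bk\pmod1,\tag{5}$$
where $B=(b_{ij})\otimes I_D$ and
$$b_{ij}=(\tau-1)n_in_j+\tfrac18M^{-|i-j|}\mathbf 1_{i\ne j}+\tfrac1{64}M^{-i-j}.$$
The operator norm satisfies
$$\|B\|\le M^{-2L-1}\sum_i n_i^2+\frac1{4(M-1)}+\frac1{64(M^2-1)}\le\frac2M.$$

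*Step 3. Compensation of $B$.* Let $\sigma=4/M$. Define kernels on $\mathbb R^{3m}$ by
$$\hat G_-(k)=e^{-\pi\sigma|k|^2},\qquad\hat G_+(k)=e^{-\pi\sigma|k|^2}e(-k\cdot Bk).$$
Diagonalizing $B$ and using $2\|B\|\le\sigma$, we obtain $|G_\pm(t)|\le\sigma^{-3m/2}e^{-\pi|t|^2/(2\sigma)}$. Thus $\|G_\pm\|_{L^1}\le2^{3m/2}$, and
$$\int_{|t|^2>\varepsilon_0^2m/100}|G_\pm(t)|\,dt\le8^m\exp\Big(-\frac{\pi\varepsilon_0^2m}{400\sigma}\Big)\le e^{-17m}.$$
Set
$$w_\pm(\theta)=\int_{|t|^2\le\varepsilon_0^2m/100}G_\pm(t)w(\theta-t)\,dt,\qquad W_\pm(u)=w_\pm\big((n_iu_l)_{i,l}\big),$$
and let $c_k^\pm$ be the Fourier coefficients of $w_\pm$.

Without the truncation of the kernels, the left side of (2) would vanish by (4) and (5). With it, that side is at most $2e^{-17m}e^{9m}\le e^{-m}$. Estimate (3) follows from the smoothness of $v$, the product form of $X_I$, and the inequality $1+|\zeta_k|\le2M^L\prod_{i,l}(1+|k_{il}|)$.

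*Step 4. The support.* In the integral defining $w_\pm$, at most $m/100$ coordinates of $t$ exceed $\varepsilon_0$ in modulus. So wherever $w_\pm\ne0$, at least $0.49m$ triples are $2\varepsilon_0$-aligned.

Write $u_l=z_l+\sum_{j\ge1}d_{jl}M^{-j}$ in base $M$, with $z_l\in\mathbb Z$. Modulo $1$, the number $n_iu_l$ is within $\varepsilon_0$ of
$$\theta_{il}^*=d_{i+1,l}/M+M^{-i}z_l/8.$$
Let $Z$ be the set where at least $0.49m$ triples of $\theta^*$ are $3\varepsilon_0$-aligned. It is a union of cubes of the required size, it does not depend on $\tau$, and $W_\pm$ vanish outside it.

On each unit cube the digits are independent and uniform. Each triple is therefore $3\varepsilon_0$-aligned, independently of the others, with probability at most $2(0.507)^3<0.261$. By Hoeffding's inequality, the measure of $Z$ in the cube is at most $\exp(-2(0.229)^2m)\le e^{-m/10}$. □

## 3 Main results

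Our first theorem improves on the ridge order (1) for whole classes in high dimensions.

**Theorem 1.** *Let $d\ge1500$, $r\in\mathbb N$, $1\le p\le\infty$ and $s=r-d(1/p-1/2)_+>0$. There are $\varepsilon,C>0$, depending only on $d,r,p$, such that for all sufficiently large $n$,*
$$E(W_p^{*,r},\mathcal R_{n,2})\le Cn^{-\frac s{d-1}-\varepsilon}.\tag{6}$$
*The centers in (6) can be chosen independently of the function. If $1\le p<2$, then also*
$$E(W_p^r,\mathcal R_{n,2})\le Cn^{-\frac s{d-1}-\varepsilon}.\tag{7}$$

By Maiorov's lower bound [10], (7) does not extend to $p=2$. In these dimensions, then, the radial elements of $W_2^r$ are easier for $\mathcal R_{n,2}$ than the whole class by a power of $n$. For $\mathcal M_n$ they are as hard as the whole class.

Our second theorem concerns a single function and holds in every dimension.

**Theorem 2.** *Let $d\ge2$ and $s>0$. Let $\chi\ne0$ be a real smooth radial function supported in $1/4\le|x|\le1/2$, and put*
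$$f(x)=\chi(x)\sum_{j=1}^\infty2^{-js}\cos(2\pi2^j|x|).$$
*There are $\varepsilon=\varepsilon(d,s)>0$ and $c,C>0$ such that for all $n\ge1$,*
$$cn^{-s}\le E(f,\mathcal P_n)\le Cn^{-s},\qquad E(f,\mathcal R_{n,2})\le Cn^{-\frac s{d-1}-\varepsilon}.$$

Thus the inequality $E(f,\mathcal R_{n^{d-1},2})\ge cE(f,\mathcal P_{Cn})$ of [8, Theorem 2] fails, even with constants depending on $f$. The proof in [8] has a gap after its formula (4). It imposes one condition $\sum_i\pi_i(a_l;S)=0$ per center, and then discards the sums $\sum_i\pi_i(a_l;S)\gamma_i(r_l)$, which that condition does not annihilate.

Our values of $\varepsilon$ are very small, and the number $1500$ has not been optimized. We do not determine the exact orders, or the least dimension in which Theorem 1 holds.

## 4 Proofs of the main results

We first describe the superpositions of radial functions that we use. Fix $y\in\mathbb B^d$, and write $\ell=1-|y|>0$ and $z=x-y$. The Euclidean norm
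$$[\xi]=\big((y\cdot\xi)^2+(1-|y|^2)|\xi|^2\big)^{1/2}$$
satisfies $\sqrt\ell\,|\xi|\le[\xi]\le|\xi|$. For $\xi\ne0$, the equation $|y-\xi/(2\mu)|=1$ has two roots, which give two centers:
$$\mu_\pm(\xi)=\frac{-y\cdot\xi\pm[\xi]}{2(1-|y|^2)},\qquad a_\pm(\xi)=y-\frac{\xi}{2\mu_\pm(\xi)}=y-\frac{y\cdot\xi\pm[\xi]}{|\xi|^2}\,\xi.$$
The points $a_\pm$ are the ends of the chord through $y$ parallel to $\xi$. On the unit sphere they are Lipschitz functions of $\xi$, with an absolute constant. Define
$$\Phi_\pm=\xi\cdot z+\mu_\pm(\xi)|z|^2,\qquad T_\pm b(z)=\int b(\xi)e(\Phi_\pm)\,d\xi.$$
Since $\Phi_\pm=\mu_\pm(|x-a_\pm|^2-|y-a_\pm|^2)$, polar coordinates give
$$T_\pm b(x-y)=\int_{\mathbb S^{d-1}}g_\omega(x-a_\pm(\omega))\,d\omega,\tag{8}$$
where
$$g_\omega(x)=G_\omega\big(\mu_\pm(\omega)(|x|^2-|y-a_\pm(\omega)|^2)\big),\qquad G_\omega(t)=\int_0^\infty b(\lambda\omega)\lambda^De(\lambda t)\,d\lambda.$$

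Implicit differentiation gives $\nabla\mu_\pm=-a_\pm/(2(1-a_\pm\cdot y))$. Together with the explicit formula, this yields
$$|\mu_\pm(\xi)|\le|\xi|/\ell,\qquad|\partial^\nu\mu_\pm(\xi)|\le C_\nu\ell^{-|\nu|}|\xi|^{1-|\nu|}\quad(|\nu|\ge1).\tag{9}$$
If $|x|\le1$, then $a_\pm\cdot z\le1-a_\pm\cdot y$, and so
$$|\nabla_\xi\Phi_\pm|=|z|\,\Big|a_\pm-\frac z{2(1-a_\pm\cdot y)}\Big|\ge\frac{|z|}2.\tag{10}$$
For $y=0$, the same identity gives the lower bound $|z|(1-|z|/2)$ on $|z|\le2$.

The following proposition saves a power in the number of centers for one shell of frequencies.

**Proposition 1.** *Let $d\ge2$ and $\gamma=1/(100d)$. There is $\delta\in(0,\gamma/(47d)]$ for which the following holds with*
$$\kappa=\delta D/31,\qquad\alpha=\delta/3000.$$
*Let $\Lambda$ be large and $|y|\le1-\Lambda^{-\alpha}$. There is a set $A=A(y,\Lambda)$ with $|A|\le C\Lambda^{D-\kappa}$ such that, whenever*
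$$\operatorname{supp}\psi\subset\big\{\big||\xi|/\Lambda-1\big|\le\Lambda^{-47\delta}\big\},\qquad|\partial^\nu\psi|\le C_\nu\Lambda^{-(1-\gamma)|\nu|}\ \text{ for all }\nu,$$
*there are $R\in V(A)$ and $u\in C_c^\infty(\mathbb R^d)$ with*
$$|\hat u(\xi)-\psi(\xi)|\le C\Lambda^{-\kappa}(1+|\xi|/\Lambda)^{-d}\qquad(\xi\in\mathbb R^d),\tag{11}$$
$$|R(x)-u(x-y)|\le C/\Lambda\qquad(|x|\le1).\tag{12}$$
*If $y=0$, then (12) holds for $|x|\le2-\Lambda^{-\alpha}$.*

*Proof.* Put $T=200d(d+2)$, and take $K=K(d,T)\ge2$ from Lemma 4. Choose $\delta$ in the stated range with $\delta\log K\le\gamma/4$. Let $L$ be the largest multiple of $3$ not exceeding $\delta\log\Lambda$. Then
$$K^L\le\Lambda^{\gamma/4},\qquad M^{2L}\le\Lambda^{46.1\delta},\qquad e^{-m}\le C\Lambda^{-\delta D/3}.\tag{13}$$

*Step 1. The construction.* Let $\rho=\Lambda^{-\gamma}$. Cover the sphere by $O(\rho^{-D})$ caps of radius $\rho$ with centers $p_j$. Smooth nonnegative partitions of unity in $|\xi|$ and $\xi/|\xi|$ give a decomposition $\psi=\sum\psi_{ij}$ into $O(\rho^{-d})$ pieces, with $\sum|\psi_{ij}|=|\psi|$. The pieces satisfy derivative bounds of the same form as $\psi$. On $\operatorname{supp}\psi_{ij}$ we have
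$$\big||\xi|-t_i\big|\le2\rho\Lambda,\qquad\big|\xi/|\xi|-p_j\big|\le2\rho,$$
where $|t_i/\Lambda-1|\le\Lambda^{-47\delta}$.

By (13), Lemma 4 applies to $\tau_i=\Lambda/t_i$. It gives functions $W_{\pm,i}$ with coefficients $c_{k,i}^\pm$.

On the sphere, the function $q=\mu_+-\mu_-$ lies between $1$ and $\Lambda^\alpha$ and has Lipschitz constant at most $\Lambda^\alpha$. Put $q_j=q(p_j)$, and let $P_j$ be the orthogonal projection onto $p_j^\perp\cong\mathbb R^D$. Define
$$b_\pm(\xi)=\sum_{i,j}\psi_{ij}(\xi)\,W_{\pm,i}\Big(\sqrt{\Lambda/q_j}\,\frac{P_j\xi}{|\xi|}\Big),\qquad F=T_+b_++T_-b_-,$$
$$u(z)=\Theta(|z|/r_0)F(z),\qquad r_0=\Lambda^{-1/2+\gamma}.$$
By (3), $|\partial^\nu b_\pm|\le C\Lambda\cdot\Lambda^{-|\nu|/2}$ for $|\nu|\le T$.

*Step 2. The centers.* If $b_\pm(\lambda\omega)\ne0$ with $\lambda>0$ and $|\omega|=1$, then for some $j$,
$$|\omega-p_j|\le2\rho,\qquad P_j\omega\in\sqrt{q_j/\Lambda}\,Z.$$
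This set of directions does not depend on $\psi$. We have $\sqrt{q_j/\Lambda}\le\rho$ and $\sqrt{q_j/\Lambda}\,M^{-L-1}\ge1/\Lambda$. By Lemma 4(i), the set is therefore covered by $Ce^{-m/10}t^{-D}$ caps of any radius $t\le1/\Lambda$. The same holds for its images under $a_\pm$.

By (9), the profiles in (8) satisfy the hypothesis of Lemma 2 with $\Omega=\Lambda^{1+\alpha}$. Taking $\varepsilon=\alpha$ there, we obtain $R\in V(A)$ with $|R(x)-F(x-y)|\le C/\Lambda$ on $|x|\le2$, and
$$|A|\le C\Lambda^{-\delta D/30}\Lambda^{(1+3\alpha)D}\le C\Lambda^{D-\kappa}.$$

Now let $x$ lie in the region asserted for (12), and let $|z|\ge r_0$. By (9), (10) and the sentence after (10), Lemma 3 applies with $S=\sqrt\Lambda$ and $G=\Lambda^{-\alpha}|z|/2$. It gives
$$|F(z)|\le C\Lambda^{d+1-\gamma T/2}=C/\Lambda.$$
Since $u=F$ for $|z|\le r_0$, this proves (12).

*Step 3. The Fourier transform of one term.* Expand $W_{\pm,i}$ and consider one term without its coefficient:
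$$b=\psi_{ij}\,e(\varphi),\qquad\varphi(\xi)=\varphi_{jk}(\xi)=\sqrt{\Lambda/q_j}\;\zeta_k\cdot P_j\xi/|\xi|.$$
The Fourier transform of $\Theta(|z|/r_0)T_\pm b(z)$ at $\eta$ equals
$$\int b(\xi)\mathcal K_\xi(\eta-\xi)\,d\xi,\qquad\mathcal K_\xi(v)=\int\Theta(|z|/r_0)\,e(\mu_\pm(\xi)|z|^2-v\cdot z)\,dz.\tag{14}$$
Let $|\xi|,|\eta|\in[\Lambda/2,2\Lambda]$ and $v=\eta-\xi$. Since $|\mu_\pm|r_0^2\le C\Lambda^{3\gamma}$, rescaling and integration by parts give
$$|\mathcal K_\xi(v)|\le C\Lambda^{3\gamma(d+3)}r_0^d(1+r_0|v|)^{-d-3}.\tag{15}$$
Differentiation with respect to $\mu_\pm$ bounds $|\mathcal K_\xi(v)-\mathcal K_\eta(v)|$ by the right side of (15) times $Cr_0^2\Lambda^\alpha|v|$. With $z_{jk}=-\nabla\varphi_{jk}(\eta)$, Taylor's formula gives
$$|b(\xi)-b(\eta)e(z_{jk}\cdot v)|\le C\big(|v|/(\rho\Lambda)+|\zeta_k|\Lambda^{-3/2}|v|^2\big).$$

We may thus replace the integrand in (14) by $b(\eta)e(z_{jk}\cdot v)\mathcal K_\eta(v)$. By (15) for $\mathcal K_\eta$, the integration can then be extended to all $v$. Fourier inversion shows that (14) equals
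$$b(\eta)\,\Theta(|z_{jk}|/r_0)\,e(\mu_\pm(\eta)|z_{jk}|^2)+O\big((1+|\zeta_k|)\Lambda^{-1/2+(3d+11)\gamma}\big).$$
After multiplication by $c_{k,i}^\pm$ and summation over $i,j,k$, the errors contribute $O(\Lambda^{-1/2+(4d+12)\gamma})=O(\Lambda^{-2/5})$.

*Step 4. Cancellation.* For $\Lambda/2\le|\eta|\le2\Lambda$, we have shown that $\hat u(\eta)$ equals, up to $O(\Lambda^{-2/5})$,
$$\sum_{i,j}\psi_{ij}(\eta)\sum_k\vartheta_{jk}\big(c_{k,i}^-+e(q(\eta)|z_{jk}|^2)c_{k,i}^+\big),$$
where
$$\vartheta_{jk}=\Theta(|z_{jk}|/r_0)\,e\big(\varphi_{jk}(\eta)+\mu_-(\eta)|z_{jk}|^2\big).$$
Here $|\vartheta_{jk}|\le1$ and $\vartheta_{j0}=1$. On the support of $\psi_{ij}$,
$$q(\eta)|z_{jk}|^2=\frac\Lambda{|\eta|}\,\frac{q(\eta/|\eta|)}{q_j}\,|\zeta_k|^2\big(1+O(\rho^2)\big)=\tau_i|\zeta_k|^2+O(\rho\Lambda^\alpha|\zeta_k|^2).$$
By (2), (3) and (13), the sum over $k$ is $1+O(e^{-m}+K^L\rho\Lambda^\alpha)=1+O(\Lambda^{-\kappa})$. This proves (11) for these $\eta$.

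For the remaining $\eta$, we have $|\eta-\xi|\ge c(\Lambda+|\eta|)$ on $\operatorname{supp}\psi$. Estimate (15), which holds for every $v$, then gives $|\hat u(\eta)|\le C\Lambda^{-1}(1+|\eta|/\Lambda)^{-d}$. □

Take $y=0$, and let $h\in L^2$ be radial and supported in $|x|\le1-\Lambda^{-\alpha}$. Then $h*R\in V(A)$, and its values on $\mathbb B^d$ involve $R$ only on $|x|\le2-\Lambda^{-\alpha}$. Hence (11), (12) and Plancherel's theorem give
$$E(h*\check\psi,V(A))\le C\Lambda^{-\kappa}\|h\|_2.\tag{16}$$

*Proof of Theorem 2.* Put $h_j=\chi(x)\cos(2\pi2^j|x|)$. For $\Lambda\ge1$, the operator $\Lambda^{-1}(\Delta+4\pi^2\Lambda^2)$ maps $\chi(x)e(\pm\Lambda|x|)$ to a function of the same form, whose amplitude has derivatives bounded uniformly in $\Lambda$. Iterating, we obtain
$$\big\|(|\xi|-2^j)^k\hat h_j\big\|_2\le C_k\qquad(k=0,1,\dots).\tag{17}$$
Let $f_N=\sum_{2^j\le N}2^{-js}h_j$. By (17) and Lemma 1,
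$$\|f-f_N\|_2\le CN^{-s},\qquad E(f_N,\mathcal P_{CN})\le C_kN^{-k}.\tag{18}$$
In particular, $E(f,\mathcal P_n)\le Cn^{-s}$.

We turn to the reverse inequality. By (17), $|\langle h_i,h_j\rangle|\le C_k2^{-k\max(i,j)}$ for $i\ne j$. Also $\|h_j\|_2^2\to\|\chi\|_2^2/2$. So $\langle f,h_j\rangle\ge c2^{-js}$ for large $j$.

Let $n$ be a power of $2$, let $P_n$ be the best approximation to $f$ from $\mathcal P_n$, and fix an integer $k>s$. Apply the interior Bernstein inequality to the differences $P_{2^{i+1}}-P_{2^i}$. It shows that the derivatives of $P_n$ of order at most $k$ have $L^2$ norm $O(n^{k-s})$ on $|x|\le1/2$. Integrating by parts $k$ times in the radial variable, we get
$$|\langle P_n,h_j\rangle|\le C2^{-jk}n^{k-s}.$$
If $2^j$ is a sufficiently large fixed multiple of $n$, then $\langle f-P_n,h_j\rangle\ge cn^{-s}$. By monotonicity, $E(f,\mathcal P_n)\ge cn^{-s}$ for all $n$.

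Finally, let $N$ be large and $\beta=\kappa/D$. For each $\Lambda=2^j\in(N,N^{1+\beta}]$, apply (16) to $h_j$ and
$$\psi(\xi)=\Theta\big(2\Lambda^{47\delta}(|\xi|/\Lambda-1)\big).$$
By (17), $\|h_j-h_j*\check\psi\|_2\le C/\Lambda$. Thus $h_j$ is approximated within $C2^{-j\kappa}$ using $C2^{j(D-\kappa)}$ centers. The total number of these centers is $O(N^{(1+\beta)(D-\kappa)})=O(N^D)$.

Approximate $f_N$ by (18) and Lemma 1, and discard the terms with $2^j>N^{1+\beta}$. With $O(N^D)$ centers we obtain the error $O(N^{-s-\kappa}+N^{-s-s\beta})$. Take $N=cn^{1/D}$. □

To treat all frequencies at once, we need about $\Lambda^{47\delta}$ shells in each dyadic range. Each shell saves the factor $\Lambda^{\delta D/31}$. This comparison is the only place where the dimension must be large.

**Proposition 2.** *Let $d\ge1500$ and $\phi_N=N^{-d/2}\check\Theta_N$. There is $c_0>0$ such that the following hold for large $N$.*

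(i) *There is a set $A$ with $|A|\le CN^{D-c_0}$ such that*
$$E(h*\check\Theta_N,V(A))\le CN^{-c_0}\|h\|_2$$
*for all radial $h\in L^2$ supported in $|x|\le1-N^{-\alpha/2}$.*

(ii) *For each $y_0\in\mathbb R^d$ there is a set $A$ with $|A|\le CN^{D-c_0}$ such that*
$$E(\phi_N(\cdot-y_0),V(A))\le CN^{-c_0}.$$

*Proof.* Split $\Theta_N-\Theta_{\sqrt N}$ smoothly into functions $\psi$ as in Proposition 1. Their parameters $\Lambda$ lie in $[\sqrt N,2N]$, with $O(\Lambda^{47\delta})$ in each dyadic range. Since $\kappa\ge48\delta$, summation over the pieces gives
$$\sum\Lambda^{D-\kappa}\le CN^{D-\delta},\qquad\sum\Lambda^{-\kappa}\le CN^{-\delta/2}.$$
Part (i) follows by summing (16) and applying Lemma 1 to $h*\check\Theta_{\sqrt N}$.

If $|y_0|\le1-N^{-\alpha/2}$, part (ii) follows by summing (11) and (12) with $y=y_0$, since $N^{-d/2}\|\Theta_{\sqrt N}\|_2\le CN^{-d/4}$.

It remains to prove (ii) when $|y_0|>1-N^{-\alpha/2}$. Here the centers near $y_0$ suffice. Let $Q=N^\beta$, where $\beta>0$ will be small. Exponents $C$ in expressions $Q^C$ depend only on $d$.

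*Step 1. Localization.* On $\mathbb B^d$ put
$$h(x)=\phi_N(x-y_0)\,\Theta(N|x-y_0|/Q)\,\big(1-\Theta(NQ(1-|x|))\big).$$
The rapid decay of $\phi_1$ gives $\|\phi_N(\cdot-y_0)-h\|_{L^2(\mathbb B^d)}\le CQ^{-1/2}$. We may assume that $h\ne0$, so that $|y_0|\le1+2Q/N$. Choose $y$ on the ray through $y_0$ with
$$\ell=1-|y|=\max(1-|y_0|,Q/N)\le N^{-\alpha/2}.$$
Then $h$ is supported where $|z|=|x-y|\le5Q/N$.

*Step 2. A change of variables.* The map $\Psi(z)=z-y|z|^2/(1-|y|^2)$ preserves the component of $z$ orthogonal to $y$. Its derivative along lines parallel to $y$ equals its Jacobian,
$$\mathcal J=1-\frac{2y\cdot z}{1-|y|^2}=\frac{1-|x|^2+|z|^2}{1-|y|^2}.$$
This is positive for $x\in\mathbb B^d$, so $\Psi$ is injective on $\mathbb B^d-y$.

With $t=|y||z|/(1-|y|^2)$, we have $|\Psi(z)|^2=|z|^2(\mathcal J+t^2)$ and $|\Psi(z)|\ge(1-t)|z|$. Hence
$$|\Psi(z)|\ge|z|/2\qquad(x\in\mathbb B^d).\tag{19}$$

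On $\operatorname{supp}h$, the first derivatives of $\Psi$ are $O(1)$ and the second derivatives are $O(N)$. Moreover, $\mathcal J\ge cQ^{-2}$ there. To see this, use $1-|x|\ge\ell/2$ if $\ell\ge10Q/N$, and $1-|x|\ge1/(NQ)$ otherwise. It follows that $h(y+z)=H(\Psi(z))$ on the ball, where $H$ is smooth, vanishes for $|w|>CQ/N$, and satisfies
$$|\partial^\nu H(w)|\le C_\nu N^{d/2}(NQ^5)^{|\nu|}.$$

*Step 3. Removal of tangential frequencies.* Put $\sigma=Q^{-d-2}$ and
$$b(\xi)=\hat H(\xi)\,\Theta_{NQ^6}(\xi)\,\big(1-\Theta(y\cdot\xi/(\sigma N))\big).$$
By the derivative bounds for $H$, the middle factor changes the inverse transform by $O(1/N)$ uniformly. The last factor subtracts from $H(w)$ the function
$$\int_{\mathbb R}H(w-ty)\,\sigma N\,\check\Theta(\sigma Nt)\,dt.$$
This function vanishes at distance greater than $CQ/N$ from the line $\mathbb Ry$, and it is bounded by $C\sigma QN^{d/2}(1+\sigma N|w|)^{-1}$. Integrating over this cylinder and using (19), we obtain
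$$\|h(y+\cdot)-\check b\circ\Psi\|_{L^2(\mathbb B^d-y)}\le C\sigma^{1/2}Q^{(d+1)/2}+C/N\le CQ^{-1/2}.$$

*Step 4. Radial representation.* On $\operatorname{supp}b$ we have $|y\cdot\xi|\ge\sigma N$ and $|\xi|\le2NQ^6$. Let $\mu$ be the root $\mu_\pm$ of larger modulus, and let $\mu'$ be the other root. Then
$$\mu+\mu'=-\frac{y\cdot\xi}{1-|y|^2},\qquad|\mu'|=\frac{|\xi|^2}{2(|y\cdot\xi|+[\xi])}.$$
Therefore $F=T_-(b\mathbf 1_{y\cdot\xi>0})+T_+(b\mathbf 1_{y\cdot\xi<0})$ is given by
$$F(z)=\int b(\xi)\,e\big(\xi\cdot\Psi(z)-\mu'(\xi)|z|^2\big)\,d\xi.$$
On $\operatorname{supp}b$, uniformly in $y$,
$$|\partial^\nu\mu'|\le C_\nu N^{1-|\nu|}Q^{C(1+|\nu|)},\qquad|\partial^\nu b|\le C_\nu N^{-d/2}Q^d(\sigma N)^{-|\nu|}.$$

By (10) and (19), Lemma 3 applies to both $F(z)$ and $\check b(\Psi(z))$, with $G=|z|/2$ and $S=NQ^{-C_1}$ for some $C_1=C_1(d)$. Both functions are thus $O(1/N)$ when $|z|\ge Q^{C_1+1}/N$ and $x\in\mathbb B^d$. For smaller $|z|$, their difference is at most
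$$C\|b\|_1|z|^2\sup|\mu'|\le CN^{d/2-1}Q^C.$$
Hence $\|F-\check b\circ\Psi\|_{L^2(\mathbb B^d-y)}\le CQ^C/N$.

*Step 5. The centers.* The centers in the representation (8) of $F$ satisfy $|a-y|=|\xi|/(2|\mu|)\le C\ell Q^6/\sigma$. For all $k$ and $j$, the profiles satisfy
$$|G_\omega^{(k)}(t)|\le C_{k,j}(NQ^6)^{d+k}(1+\sigma N|t|)^{-j}.$$
Their argument is $t(x)=\mu(\omega)(|x|^2-|y-a|^2)$, with $|\mu(\omega)|\le N$. It has second derivatives $O(N)$, and
$$|\nabla t|^2=1+4\mu(\omega)t\le1+4N|t|.$$
By the chain rule, Lemma 2 applies with $\Omega=NQ^6/\sigma$. Taking $\varepsilon=\beta$ there, we need at most
$$C(\ell NQ^C)^D\le CN^{D-\alpha D/2}Q^{CD}$$
centers. A sufficiently small $\beta=\beta(d)$ completes the proof. □

*Proof of Theorem 1.* By Hölder's inequality we may assume that $p\le2$. Let $f\in W_p^r$. The Poincaré inequality and the extension theorem give $f=P+F$ on $\mathbb B^d$, where $P\in\mathcal P_{r-1}$ and $F$ has Sobolev norm at most $C$ on $\mathbb R^d$. If $f$ is radial, averaging over the orthogonal group makes $P$ and $F$ radial.

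Put $F_N=F*\check\Theta_N$. The Jackson and Nikol'skii inequalities, summed over dyadic blocks, give
$$\|F-F_N\|_p\le CN^{-r},\qquad\|F-F_N\|_2\le CN^{-s},\qquad\|F_N\|_2\le C.$$
Let $N_0$ be large and $N_1=N_0^{1+\beta}$, with $\beta>0$ small. By Lemma 1, $P+F_{N_0}$ is approximated within $Ce^{-N_0}$ using $O(N_0^D)$ centers. The tail $F-F_{N_1}$ has norm $O(N_0^{-s-s\beta})$.

It therefore suffices to approximate
$$H=F_{N_1}-F_{N_0}$$
within $CN_0^{-s-c}$, for some $c>0$, using $O(N_0^D)$ centers. The theorem then follows on taking $N_0$ to be a small multiple of $n^{1/D}$. Note that $\|H\|_2\le CN_0^{-s}$.

*The radial class.* Put $\ell=N_0^{-4\beta}$ and $N=N_0^{1+2\beta}$. Choose $\beta$ so small that $\ell\ge N^{-\alpha/2}$ and $N^{D-c_0}\le N_0^D$. On the ball write
$$H=h+h_1,\qquad h_1(x)=H(x)\,\Theta((1-|x|)/\ell),$$
and extend $h$ by zero.

The function $h$ is radial and supported in $|x|\le1-\ell$. It satisfies $\|\partial^\nu h\|_2\le C_\nu N_1^{|\nu|}\|H\|_2$, and so $\|h-h*\check\Theta_N\|_2\le CN_0^{-1}\|H\|_2$. Proposition 2(i) now approximates $h$ as required.

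Next, $h_1(x)=v(|x|)$, where $v$ is even on $[-1,1]$ and vanishes for $|t|\le1-2\ell$. Its derivatives satisfy $|v^{(j)}|\le C_jN_1^{j+d/2}\|H\|_2$. On the support of $v(\cos\theta)$ we have $|\sin\theta|\le2\sqrt\ell$. The chain rule gives
$$\Big|\frac{d^j}{d\theta^j}v(\cos\theta)\Big|\le C_jN_1^{d/2}\big(N_1\sqrt\ell+\sqrt{N_1}\big)^j\|H\|_2\le C_jN_1^{d/2}N_0^{(1-\beta)j}\|H\|_2.$$
By Jackson's theorem with $j$ large, $v$ is uniformly within $CN_0^{-1}\|H\|_2$ of an even polynomial of degree at most $N_0$. Hence $E(h_1,\mathcal P_{N_0})\le CN_0^{-1}\|H\|_2$, and Lemma 1 applies. None of the centers depends on $f$. This proves (6).

*The full class with $p<2$.* Put $N=2N_1$ and $y_k=k/(4N)$ for $k\in\mathbb Z^d$. Since $\hat H$ is supported in $|\xi|\le N$, the sampling theorem gives
$$H=\sum_k\lambda_k\phi_N(\cdot-y_k),\qquad\lambda_k=4^{-d}N^{-d/2}H(y_k).$$
By the Plancherel–Pólya inequality,
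$$\|\lambda\|_{\ell^p}\le CN^{d/p-d/2}\|H\|_p\le CN_0^{-s+\beta d/2}.$$

Keep the $J=\lceil N^{c_0/2}\rceil$ coefficients of largest modulus. The functions $\phi_N(\cdot-y_k)$ form a Bessel system with a bound independent of $N$. The sum of the remaining terms therefore has $L^2$ norm at most $CJ^{1/2-1/p}\|\lambda\|_{\ell^p}$.

Apply Proposition 2(ii) to each retained term. This uses $O(N^{D-c_0/2})$ centers, and the total error is at most
$$C\|\lambda\|_{\ell^p}\big(J^{1/2-1/p}+JN^{-c_0}\big)\le CN_0^{-s+\beta d/2-(1/p-1/2)c_0/2}.$$
Since $p<2$, we can choose $\beta$ so small that the last exponent is less than $-s$ and $(1+\beta)(D-c_0/2)\le D$. This proves (7). □
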